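# Exact Data-Poisoning Audits under Nuisance Refitting: Nested versus Crossed Source Capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

A data-poisoning audit reports how far a treatment-effect estimate can be moved by appending catalog records within source capacities. When the nuisance fits are frozen, nested capacities make this audit greedy. Nesting is then only a convenience, because two crossed systems of capacities also admit a polynomial-time algorithm. We show that it becomes decisive once the nuisance models are refitted. For nested capacities, we give an algorithm that returns the exact worst-case movement of the fully refitted augmented inverse-probability-weighted estimator at any budget. Its expected cost is polynomial when the catalog has size proportional to the sample, candidate outcomes are independent with bounded densities, and their implied weights are bounded away from zero. For ridge models with bounded feature norm, the exponent does not depend on the number of nuisance parameters. With two crossed systems of capacities and the same conditions, no polynomial-time algorithm exists unless NP ⊆ BPP. Without outcome noise, even the nested audit is NP-hard.

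**Keywords:** causal inference; data poisoning; nuisance refitting; matroids; smoothed analysis.

## 1 Introduction

Pooled observational studies accept records from many contributors and usually re-estimate their models when new records arrive. An analyst concerned about strategic contributions therefore needs the largest change that survives a complete reanalysis. Trying particular attacks gives only a lower bound on this change, which cannot show that a conclusion is safe.

Kim (2026) formulated such an audit for augmented inverse-probability weighting (AIPW). The adversary selects records from a finite catalog, subject to capacities on nested groups such as contributors and sites. With the nuisance fits frozen, one greedy scan gives the exact worst case. For the refitted estimator, that paper provides a first-order ranking and, under weight capping, an upper bound. In its experiments, the median ratio of this bound to realized movement exceeded $10^4$.

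We ask whether nesting still has any value after refitting. Its purpose was to maximize a sum of record-level gains, and the refitted estimate is not such a sum. Even for sums, nesting is not essential. If contributors and time windows each have capacity one, the fixed-pipeline audit is a weighted matching problem.

An example suggests why refitting changes the picture. Let $N$ be the sample size after the attack. Arrange $r$ contributors and $r$ time windows alternately around a cycle, with one candidate on each edge. There are only two ways to select $r$ records, and they share no record. Two such blocks can interact through the nuisance fits at order $(r/N)^2$, while independent outcome noise affects a block only at order $\sqrt r/N$. For $r\gg N^{2/3}$, the interactions dominate. Nested capacities cannot tie records together in this way, because any two feasible sets of equal size are connected by single exchanges.

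The paper makes three contributions. First, we give an exact algorithm for the refitted audit under nested capacities. Second, we prove that its expected cost is polynomial for noisy catalogs, with an exponent free of the nuisance dimension. The proof also shows that the expected number of locally optimal attacks is polynomial. Third, we prove that the audit becomes intractable if either the nesting or the noise is removed.

### 1.1 Relationship to existing work

The threat model and the total-influence score are due to Kim (2026). Sosnin et al. (2026) formulate exact poisoning certification as a mixed-integer program. The closest algorithmic results concern deletion of records. Moitra and Rohatgi (2023) audit least squares in time whose exponent grows with the dimension. Konrad and Kuschnig (2026) find exact most influential sets for ratio objectives, holding the residualizing nuisance fits fixed. Weiner et al. (2027) refit general smooth models and prove agreement with a greedy heuristic, which need not be optimal.

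Our noise model is that of smoothed analysis (Spielman and Teng, 2004). Isolation bounds for binary problems (Beier and Vöcking, 2006; Friedlander, 2026) control near-ties at the optimum of a random linear objective. We need to count near-ties at all approximate local optima of a nonlinear objective, where every score depends on the selected outcomes.

Several ingredients are borrowed. Our initial cover uses Maurey's sampling argument (Pisier, 1981). Enumerating a coarse, low-dimensional summary is the basis of approximation schemes for dense problems (Arora et al., 1999; Frieze and Kannan, 1999). We repeat this step on shrinking sets of undecided records until the answer is exact. The contrast between nested and crossed capacities was suggested by Aldous and Percus (2003), who found different scaling of near-optimal solutions for spanning trees and matchings.

We know of no earlier exact polynomial-time guarantee for a refitted audit with growing budget and growing nuisance dimension, even under a plain cardinality constraint.

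**Table 1.** Comparison with the closest guarantees.

| Work | Models refitted | Guarantee | Cost |
|---|---|---|---|
| Kim (2026), greedy scan | No | Exact | One scan |
| Kim (2026), refit bound | Yes | Upper bound | One scan |
| Konrad and Kuschnig (2026) | Final stage only | Exact | Repeated top-$k$ selection |
| Weiner et al. (2027) | Yes | Matches greedy selection | Polynomial |
| Sosnin et al. (2026) | Yes | Exact | Mixed-integer program |
| Theorem 1 | Yes | Exact | Expected polynomial for noisy catalogs |

## 2 Methods

### 2.1 Refitted causal pipeline

A record is $z=(x,a,y)$, with treatment $a\in\{0,1\}$ and outcome rescaled to $[-1,1]$. The reference sample is fixed and has empirical distribution $\mathbb P_n$. Given a fixed feature map $b$, the working models are

$$
e_1(x)=1-e_0(x)=\operatorname{expit}\{b(x)^\top\beta\},\qquad \mu_a(x)=b(x)^\top\gamma_a .
$$

With $\theta=(\beta,\gamma_0,\gamma_1)$, the AIPW score is

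$$
\varphi_\theta(z)=\mu_1(x)-\mu_0(x)+(2a-1)\frac{y-\mu_a(x)}{e_a(x)} .
$$

The penalized loss of a record is its logistic loss plus $\tfrac12\{y-\mu_a(x)\}^2+\tfrac\lambda2\|\theta\|^2$, where $\lambda>0$. Let $U(z;\theta)$ be the negative gradient of this loss. Under a distribution $P$, the fit $\theta_P$ solves $PU(\cdot\,;\theta)=0$, and the estimate is $\psi(P)=P\varphi_{\theta_P}$. Write $\widehat\psi=\psi(\mathbb P_n)$.

Fix a direction $s\in\{-1,+1\}$. For $\omega=(\theta,v)$, define the Lagrangian score and its gradient,

$$
G(z;\omega)=s\varphi_\theta(z)+v^\top U(z;\theta),\qquad T(z;\omega)=\nabla_\omega G(z;\omega).
$$

Both are affine in $y$. The *state* of the pipeline under $P$ is $\omega_P=(\theta_P,v_P)$, where

$$
v_P=sH_P^{-1}P\nabla_\theta\varphi_{\theta_P},\qquad H_P=-P\partial_\theta U(\cdot\,;\theta_P).
$$

Suppressing the record argument in averages, we have

$$
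PT(\omega_P)=0,\qquad PG(\omega_P)=s\psi(P). \tag{1}
$$

At $P=\mathbb P_n$, the centered score $G(z;\omega_P)-s\widehat\psi$ is Kim's directional total influence.

### 2.2 Catalog, capacities, and outcome noise

The catalog consists of $z_j=(x_j,a_j,y_j)$ for $j=1,\ldots,J$. Each source group has an integer capacity. The groups are *nested* if any two are disjoint or comparable by inclusion. Fix a feasible budget $k\ge1$, put $N=n+k$, and let $\mathcal B$ be the family of feasible $k$-sets. For nested groups, $\mathcal B$ is the family of bases of a truncated laminar matroid.

Let $W$ be the set of $w\in[0,1]^J$ that sum to $k$ and satisfy all capacities. A *pair* is an element $(w,y)$ of $W\times[-1,1]^J$. It determines

$$
P_{w,y}=\frac1N\Big(n\mathbb P_n+\sum_j w_j\delta_{z_j}\Big),\qquad \omega(w,y)=\omega_{P_{w,y}} .
$$

Writing $\widehat\psi^{\,I}=\psi(P_{\mathbf 1_I,y})$, our target is the refitted movement curve

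$$
B_s^{\rm refit}(k)=\max_{I\in\mathcal B}\ s(\widehat\psi^{\,I}-\widehat\psi).
$$

Call $I\in\mathcal B$ *locally optimal* if no feasible exchange of one record increases $s\widehat\psi^{\,I}$.

Let $\mathcal Z$ contain the reference records and all records $(x_j,a_j,y)$ with $|y|\le1$.

**Assumption 1 (Smooth refitting).** There are a convex set $\Omega$ and a constant $L\ge1$ with the following properties. For every finitely supported distribution $P$ on $\mathcal Z$, the state $\omega_P$ lies in $\Omega$. For all such $P$, all $z\in\mathcal Z$ and all $\omega,\omega'\in\Omega$,

$$
\|T(z;\omega)\|\le L,\qquad \|T(z;\omega)-T(z;\omega')\|\le L\|\omega-\omega'\|, \tag{2}
$$

$$
\|\omega-\omega_P\|\le L\,\|PT(\omega)\|. \tag{3}
$$

We call $\partial_yG(z_j;\omega)$ the *implied weight* of candidate $j$ at $\omega$ (compare Chattopadhyay and Zubizarreta, 2023).

**Assumption 2 (Noisy catalog).** The outcomes $y_1,\ldots,y_J$ are independent, with densities on $[-1,1]$ bounded by $\rho$. At the state of every pair, every implied weight has absolute value at least $\alpha>0$.

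The reference sample, the candidate covariates and treatments, the capacities, and the densities may otherwise be chosen adversarially. The adversary sees the realized outcomes before selecting records. Define

$$
\kappa=\max\Big\{1,\frac{J\rho}{\alpha n}\Big\}.
$$

This is bounded when $J=O(n)$ and $\rho,\alpha$ are fixed.

**Proposition 1.** *Suppose $\|b(x)\|\le R$ on $\mathcal Z$. Then Assumption 1 holds with $L$ depending only on $R$ and $\lambda$. The implied-weight condition holds in each of the following cases.*

*(a) The features are stratum indicators, $\alpha=1$, and $k$ is arbitrary.*

*(b) The implied weights at the reference state have absolute value at least $2\alpha$, and $k/N\le\alpha/L^3$.*

The proof is in Appendix B, which also gives a formula for the implied weight. Up to sign, it is the inverse-propensity weight plus a correction for feature imbalance, and it does not depend on outcomes. Because $L$ is free of the dimension, the proposition covers kernel ridge models with bounded kernels.

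### 2.3 Margins under nested capacities

For a gain vector $g\in\mathbb R^J$, the *margin* of candidate $j$ is

$$
h_j(g)=\max_{I\in\mathcal B:\,j\in I}\sum_{i\in I}g_i-\max_{I\in\mathcal B:\,j\notin I}\sum_{i\in I}g_i ,
$$

with $\max\varnothing=-\infty$. Two greedy scans compute it. A pair has gains $g_j=G\{z_j;\omega(w,y)\}$ and corresponding margins $h_j(w,y)$. Its *undecided set* at scale $\Delta$ is

$$
V(w,y;\Delta)=\{j:|h_j(w,y)|\le\Delta\}.
$$

The pair is *$\Delta$-stable* if $w_j=1$ whenever $h_j(w,y)>\Delta$, and $w_j=0$ whenever $h_j(w,y)<-\Delta$. Stability at one scale implies stability at every larger scale.

The *spread* of a set of pairs is $L$ times the diameter of its set of states. By (2), the score of any fixed record varies over these states by at most the spread.

### 2.4 Exact audit under refitting

The algorithm alternates two operations. Approximate knowledge of the state settles every record with a large margin. Branching on a few summaries of the remaining records then halves the uncertainty about the state.

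Set $c_0=2^{11}$ and

$$
D=c_0\kappa N,\qquad \Delta_0=\frac1{64c_0\kappa L^2},\qquad \Delta_*=\frac{2L^5}{N},
$$

$$
t_0=\lceil 4L^{10}/\Delta_0^2\rceil,\qquad t=\lceil(128c_0\kappa L^3)^2\rceil .
$$

**Lemma 1.** *Suppose Assumption 1 holds.*

*(a) The set of all pairs is covered by at most $(2J)^{t_0}$ sets of spread at most $\Delta_0$. For fixed $y$, each is defined within $W$ by one convex quadratic inequality, obtained from one weighted refit.*

*(b) Let $\mathcal A$ be a set of pairs of spread at most $\Delta\le\Delta_0$. Suppose its members agree in both $w$ and $y$ outside a set $V$ with $|V|\le8D\Delta$. Then $\mathcal A$ is a union of at most $t^t$ sets of spread at most $\Delta/2$. For fixed $y$, each is defined within $\mathcal A$ by linear inequalities in $w$, obtained from one singular value decomposition.*

The constructions are given in Appendix A.1. The number of pieces in (b) depends on neither the scale nor the nuisance dimension.

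**Algorithm.** If $\Delta_0<\Delta_*$, list all of $\mathcal B$. Otherwise, fix the realized $y$ and start from the cells of Lemma 1(a), at scale $\Delta_0$. Process each nonempty cell $Q$ at scale $\Delta$ as follows.

1. Choose $w^0\in Q$, refit, and compute its margins $h^0_j$. Put $V=\{j:|h_j^0|\le3\Delta\}$.
2. Impose $w_j=1$ where $h_j^0>3\Delta$, and $w_j=0$ where $h_j^0<-3\Delta$. Discard the cell if it becomes empty.
3. If $\Delta<2\Delta_*$ or $|V|>8D\Delta$, try all $2^{|V|}$ binary values of the coordinates in $V$ and list the resulting members of $\mathcal B$. Otherwise, split the cell by Lemma 1(b) and process the pieces at scale $\Delta/2$.

Finally, refit every listed set and return the best one.

## 3 Results

### 3.1 Nested capacities permit an exact audit at polynomial expected cost

One *operation* is a weighted refit, a greedy scan, a singular value decomposition, or a convex quadratic program, carried out in exact arithmetic.

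**Theorem 1.** *Let the capacities be nested, and suppose Assumption 1 holds.*

*(a) For every outcome vector, and any value $\kappa\ge1$ supplied to it, the algorithm lists every locally optimal set. It therefore returns $B_s^{\rm refit}(k)$ and an attack attaining it.*

*(b) Under Assumption 2, the expected number of operations and the expected number of locally optimal sets are both at most*

$$
(N+J)^{C\kappa^2L^{14}\log(2\kappa)},
$$

*where $C$ is an absolute constant.*

Running the algorithm for each $k\le m$ gives the exact worst case with at most $m$ records. It also gives the exact smallest budget at which the refitted estimate crosses a decision threshold. The noise assumption affects only the cost, so the reported curve is correct even if that assumption fails.

The theorem does not require the noise to dominate the effect of refitting. Any fixed noise level suffices, even when the objective has many distant local optima.

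The main step is to show that near-ties are rare at all stable pairs simultaneously. Assume $\Delta_0\ge\Delta_*$, and put

$$
\mathcal D=\{2^i\Delta_0:i\in\mathbb Z\}\cap[\Delta_*,\infty),\qquad K=(2J)^{t_0}\,t^{\,t\log_2N}.
$$

Call $\Delta\in\mathcal D$ *crowded* for $y$ if some $\Delta$-stable pair $(w,y)$ has $|V(w,y;\Delta)|>D\Delta$. Scales above $J/D$ are never crowded. Let $\bar\Delta$ be the largest crowded scale, or zero if there is none.

**Lemma 2.** *Under nested capacities and Assumptions 1 and 2, every $\Delta\in\mathcal D$ satisfies*

$$
\Pr(\bar\Delta=\Delta)\le2K\,2^{-5D\Delta/2}.
$$

A union bound over a grid of states would cost a factor exponential in the dimension. We avoid it by working at the largest crowded scale. All coarser scales have small undecided sets, so Lemma 1 covers the relevant states by only $K$ pieces. The cover can be built without looking at the outcomes of a chosen group of tied records, which leaves their randomness available. The proofs are in Appendices A.2–A.4.

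### 3.2 Crossed capacities or noiseless catalogs make the audit hard

**Theorem 2.** *Consider instances with $b(x)=(1,x)$, $\|x\|\le1$, $\lambda=1$ and $J\le n$, in which the implied-weight condition holds with $\alpha=1$. In particular, $L$ is an absolute constant.*

*(a) Fix $\nu>0$. Let each candidate belong to one contributor and one time window, all of capacity one, and let $k\le N^{2/3+\nu}$. Let the outcomes be independent and uniform on $[0,1]$, so that $\kappa=1$. Unless NP ⊆ BPP, no randomized polynomial-time algorithm computes $B_{+1}^{\rm refit}(k)$ to within $N^{-2/3}$, with probability at least $3/4$, on every such design.*

*(b) With disjoint source groups and deterministic outcomes, computing $B_{+1}^{\rm refit}(k)$ to within $N^{-2}/4$ is NP-hard. With disjoint groups and Assumption 2, no algorithm attains this accuracy with probability $3/4$ in time polynomial in both the input size and $\kappa$, unless NP ⊆ BPP.*

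The probabilities refer to both the outcomes and the algorithm's own randomness. The proof is in Appendix A.5.

The instances in (a) satisfy every hypothesis of Theorem 1 except nesting, and their fixed-pipeline audit is a polynomial-time matching problem. The permitted error is much larger than the $O(1/N)$ effect of one record, so the hardness is not a matter of numerical precision. Part (b) shows that the dependence on the noise level cannot be made polynomial.

### 3.3 Scope and limitations

These are complexity results, and we report no experiments. The exponent in Theorem 1 is very large, and $L$ grows quickly with the feature norm and the inverse penalty. We do not claim that the algorithm is practical as written, and we do not analyze rounding error.

Assumption 1 excludes hard weight caps and clipped predictions, which have kinks. Assumption 2 suits catalogs whose outcomes are drawn from a conditional model. For catalogs built from fixed residual percentiles, only the correctness guarantee applies. The same is true when implied weights can vanish.

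Theorem 2(a) concerns attacks of exactly $k$ records and uses a growing number of covariates. We do not settle the crossed case in fixed dimension, or when only the maximum over $k\le m$ is requested.

## 4 Conclusion

Under a fixed pipeline, nested and two-way crossed capacities both allow exact audits in polynomial time. After refitting, outcome noise preserves this guarantee for nested capacities but not for crossed ones. The form of a contribution policy therefore affects both how much an adversary can do and whether that amount can be computed. A natural next step is to reduce the exponent by replacing the uniform constant $L$ with quantities computed separately in each cell.

# Supplementary Materials

## A Proofs of the Main Results

### A.1 Proof of Lemma 1

Let $z_j^\pm=(x_j,a_j,\pm1)$, and associate with each pair the weights $u_j^\pm=w_j(1\pm y_j)/2$. These are nonnegative and sum to $k$. Because $T$ is affine in the outcome,

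$$
NP_{w,y}T(\omega)=n\mathbb P_nT(\omega)+\sum_{j,\pm}u_j^\pm\,T(z_j^\pm;\omega). \tag{A.1}
$$

*Part (a).* Take any sequence of $t_0$ records from $\{z_j^\pm\}$, with empirical distribution $\pi$. Let $\widetilde\omega$ be the state of $\widetilde P=(n\mathbb P_n+k\pi)/N$, and form the set

$$
\big\{(w,y):\|P_{w,y}T(\widetilde\omega)\|\le\Delta_0/(2L^2)\big\}.
$$

By (3), its states lie within $\Delta_0/(2L)$ of $\widetilde\omega$. Its spread is therefore at most $\Delta_0$.

To see that these sets cover, fix a pair with state $\omega$. Draw the $t_0$ records independently with probabilities $u_j^\pm/k$. By (1), (2) and (A.1), the vector $\widetilde PT(\omega)$ has mean zero and expected squared norm at most $L^2/t_0$. For some sequence, (3) then gives $\|\omega-\widetilde\omega\|\le L^2/\sqrt{t_0}$. Hence

$$
\|P_{w,y}T(\widetilde\omega)\|\le L^3/\sqrt{t_0}\le\Delta_0/(2L^2).
$$

*Part (b).* Restrict $u$ to the $2|V|$ coordinates belonging to $V$. Let $\Xi(\omega)$ be the matrix with columns $T(z_j^\pm;\omega)$ for $j\in V$. Fix a state $\omega^0$ of $\mathcal A$, and put $\Xi=\Xi(\omega^0)$. Any two pairs in $\mathcal A$ satisfy

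$$
\|u-u'\|_1\le2|V|,\qquad \|u-u'\|_2\le\sqrt{2|V|}.
$$

Let $\omega,\omega'$ be their states. Using (1), (3) and (A.1), and then (2) with $\|\omega'-\omega^0\|\le\Delta/L$, we obtain

$$
L\|\omega-\omega'\|\le\frac{L^2}{N}\|\Xi(\omega')(u-u')\|
\le\frac{L^2}{N}\|\Xi(u-u')\|+\frac{2L^2|V|}{N}\Delta. \tag{A.2}
$$

The last term is at most $\Delta/4$, because $|V|\le8D\Delta_0=N/(8L^2)$.

Take the leading $t$ left singular vectors of $\Xi$, or all those with nonzero singular value if there are fewer. Let $\Pi$ be the projection onto their span. The coordinate of $\Xi u$ along each vector lies in $[-L|V|,L|V|]$. Cutting each range into $t$ equal intervals divides $\mathcal A$ into at most $t^t$ pieces. Within a piece,

$$
\|\Pi\Xi(u-u')\|\le2L|V|/\sqrt t .
$$

Each remaining singular value is at most $\|\Xi\|_F/\sqrt t\le L\sqrt{2|V|/t}$. The component of $\Xi(u-u')$ orthogonal to the span thus also has norm at most $2L|V|/\sqrt t$. The first term on the right of (A.2) is consequently at most

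$$
\frac{4L^3|V|}{N\sqrt t}\le\frac{32c_0\kappa L^3\Delta}{\sqrt t}\le\frac\Delta4 .
$$

Each piece has spread at most $\Delta/2$. For fixed $y$, the vector $u$ is linear in $w$, so the cuts are linear. ∎

### A.2 Margins and locally optimal attacks

We use standard matroid facts (Schrijver, 2003, Chapters 39–40):

- A base has maximum gain if and only if no single exchange improves it.
- The part of a maximum-gain base lying in $\{i:g_i\ge\tau\}$ spans that set, for every $\tau$.
- For positive gains, the maximum gain is $\int_0^\infty\operatorname{rk}\{i:g_i\ge\tau\}\,d\tau$.
- The complements of the bases are the bases of a matroid, called the dual.

A candidate lying in every base, or in none, has an infinite margin that does not depend on $g$. The next lemma concerns all other candidates.

**Lemma 3.** *The margin satisfies $h_j(g)=g_j-\tau_j(g)$, where*

$$
\tau_j(g)=\max\big\{\tau:\ j\in\operatorname{span}\{i\ne j:g_i\ge\tau\}\big\}.
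$$

*Moreover:*

*(a) $|h_j(g)-h_j(g')|\le2\|g-g'\|_\infty$.*

*(b) Suppose $S$ is disjoint from a maximum-gain base for each of $g$ and $g'$, or is contained in a maximum-gain base for each. Then, for $j\in S$,*

$$
|\tau_j(g)-\tau_j(g')|\le\max_{i\notin S}|g_i-g_i'| .
$$

*Proof.* Adding a constant to all gains changes neither $h_j$ nor $g_j-\tau_j$, so assume the gains are positive. Put $E_\tau=\{i\ne j:g_i\ge\tau\}$. Applying the integral formula after contracting $j$ and after deleting $j$ gives

$$
h_j(g)=g_j+\int_0^\infty\big\{\operatorname{rk}(E_\tau\cup\{j\})-1-\operatorname{rk}(E_\tau)\big\}\,d\tau=g_j-\tau_j(g).
$$

The function $\tau_j$ is monotone and commutes with adding a constant. It is therefore 1-Lipschitz in the maximum norm, which proves (a).

Suppose a maximum-gain base avoids $S$, and let $j\in S$. The spanning property shows that $E_\tau$ and $\{i\notin S:g_i\ge\tau\}$ have the same span. Thus $\tau_j$ can be computed from the coordinates outside $S$, by the same formula for $g$ and $g'$. This proves the first case of (b).

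For the second case, pass to the dual with gains $-g$. This complements the maximum-gain bases and negates every margin, hence every $\tau_j$. The first case then applies. ∎

**Lemma 4.** *If $I$ is locally optimal, then $(\mathbf 1_I,y)$ is $\Delta_*$-stable.*

*Proof.* Let $P,\omega,g$ be the distribution, state and gains of $I$. Let $P',\omega'$ correspond to a feasible set $I'$ obtained by replacing $i$ with $j$. By (1)–(3),

$$
\|\omega-\omega'\|\le L\|P'T(\omega)\|\le2L^2/N .
$$

The function $P'G$ has an $L$-Lipschitz gradient that vanishes at $\omega'$. Hence

$$
s\widehat\psi^{\,I}+\frac{g_j-g_i}{N}=P'G(\omega)\le P'G(\omega')+\frac L2\|\omega-\omega'\|^2\le s\widehat\psi^{\,I'}+\frac{2L^5}{N^2}.
$$

Local optimality gives $g_j-g_i\le\Delta_*$.

Now raise the gains on $I$ by $\Delta_*/2$ and lower the others by $\Delta_*/2$. No exchange improves $I$, so it is a maximum-gain base for the modified gains. The modified margins are nonnegative on $I$ and nonpositive elsewhere. By Lemma 3(a), the original margins are at least $-\Delta_*$ on $I$ and at most $\Delta_*$ elsewhere. ∎

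### A.3 Proof of Lemma 2

Fix $\Delta\in\mathcal D$ and let $q=\lfloor D\Delta/2\rfloor+1$. For a set $S$ of $q$ candidates, call a pair $(w,y)$ an *outer witness* for $S$ if:

1. it is $\Delta$-stable;
2. $|V(w,y;\Delta')|\le D\Delta'$ for every $\Delta'\in\mathcal D$ with $\Delta'>\Delta$;
3. $S\subseteq V(w,y;\Delta)$, and $S$ is disjoint from some maximum-gain base for the pair's gains.

Define an *inner witness* in the same way, with $S$ contained in such a base.

Suppose $\bar\Delta=\Delta$. Some $\Delta$-stable pair then has more than $D\Delta$ undecided records. It is stable at all larger scales, and these are not crowded, so it satisfies condition 2. At least $q$ of its undecided records lie on the same side of a maximum-gain base. It is therefore a witness, of one type or the other, for some $S$.

Fix $S$, the type, and the outcomes $y_{-S}$ outside $S$. Let $\mathcal A$ be the set of all corresponding witnesses, with both $w$ and $y_S$ free. This set depends only on $S$, the type, and $y_{-S}$. We will cover its projection onto $y_S$ by $K$ small boxes.

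**Step 1: nearby states have nearby gains.** Take two members of $\mathcal A$ whose states satisfy $L\|\omega-\omega'\|\le\Delta'$, where $\Delta'\ge\Delta$. Outside $S$ their records coincide, so their gains differ there by at most $\Delta'$.

For $j\in S$, Lemma 3(b) shows that the two thresholds $\tau_j$ differ by at most $\Delta'$. The two margins both lie in $[-\Delta,0]$ for outer witnesses, and both lie in $[0,\Delta]$ for inner witnesses. Since $g_j=\tau_j+h_j$, we conclude that

$$
\|g-g'\|_\infty\le\Delta'+\Delta\le2\Delta'. \tag{A.3}
$$

**Step 2: $\mathcal A$ is a union of at most $K$ sets of spread at most $\Delta$.** Intersect $\mathcal A$ with the sets of Lemma 1(a). This suffices if $\Delta\ge\Delta_0$.

Otherwise, consider a nonempty piece of spread at most $\Delta'$, where $\Delta'\in\mathcal D$ and $\Delta<\Delta'\le\Delta_0$. Choose a member $(w^0,y^0)$ and put $V=V(w^0,y^0;8\Delta')$. Conditions 2 and 3 give $|V|\le8D\Delta'$ and $S\subseteq V$.

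By (A.3) and Lemma 3(a), the finite margins of every member of the piece are within $4\Delta'$ of those of $(w^0,y^0)$. For $j\notin V$, all these margins therefore have a common sign and exceed $\Delta$ in absolute value. Condition 1 forces a common value of $w_j$. The value of $y_j$ is also common, since $j\notin S$.

Lemma 1(b) now divides the piece into at most $t^t$ pieces of spread at most $\Delta'/2$. At most $\log_2(\Delta_0/\Delta_*)\le\log_2N$ rounds are needed, so there are at most $K$ final pieces.

**Step 3: each final piece confines $y_S$ to a box.** Fix a member of a final piece, with outcomes $y^0$, state $\omega^0$ and gains $g^0$. Take any other member, with outcomes $y$ and gains $g$. For $j\in S$, the implied-weight condition, (2) and (A.3) give

$$
\alpha|y_j-y_j^0|\le|G(x_j,a_j,y_j;\omega^0)-g_j^0|\le\Delta+|g_j-g_j^0|\le3\Delta .
$$

Thus $y_S$ lies in a box of side $6\Delta/\alpha$.

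**Step 4: union bound.** The event that a witness exists is a projection of a $\sigma$-compact set, so it is measurable. Given $y_{-S}$, the boxes are fixed and $y_S$ has density at most $\rho^q$. Summing over $S$ and the two types yields

$$
\Pr(\bar\Delta=\Delta)\le2\binom JqK\Big(\frac{6\rho\Delta}{\alpha}\Big)^q
\le2K\Big(\frac{6e\kappa N\Delta}{q}\Big)^q
\le2K\Big(\frac{12e}{c_0}\Big)^q .
$$

Here we used $J\rho/\alpha\le\kappa N$ and $q>c_0\kappa N\Delta/2$. Since $12e/c_0<2^{-5}$ and $q>D\Delta/2$, the lemma follows. ∎

### A.4 Proof of Theorem 1

If $\Delta_0<\Delta_*$, then $k\le N<128c_0\kappa L^7$. Listing at most $J^k$ sets meets both claims. Assume from now on that $\Delta_0\ge\Delta_*$. Every scale visited then belongs to $\mathcal D$, and each cell has spread at most its scale.

*Part (a).* Let $I$ be locally optimal. Some initial cell contains $\mathbf 1_I$. Suppose a cell at scale $\Delta$ contains it. The gains of $I$ and $w^0$ differ by at most $\Delta$, so their finite margins differ by at most $2\Delta$.

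If $h_j^0>3\Delta$, then $h_j(\mathbf 1_I,y)>\Delta\ge\Delta_*$, and Lemma 4 gives $j\in I$. Similarly, $h_j^0<-3\Delta$ gives $j\notin I$. Hence $\mathbf 1_I$ survives step 2, and it is either listed or passed to a cell at the next scale. Splitting stops once $\Delta<2\Delta_*$, so $I$ is eventually listed. Every global maximizer is locally optimal, which proves (a).

*Part (b).* There are at most $(1+\log_2N)K$ cells. Each takes $O(J)$ operations, apart from the enumeration in step 3. Consider a cell at scale $\Delta$ where enumeration occurs.

If $|V|\le8D\Delta$, then $\Delta<2\Delta_*$, so

$$
|V|\le16D\Delta_*=32c_0\kappa L^5 .
$$

Suppose instead that $|V|>8D\Delta$. The cell contains some $w$ that survived step 2, and its margins are within $2\Delta$ of $h^0$. Therefore $(w,y)$ is $5\Delta$-stable and $V\subseteq V(w,y;5\Delta)$. It follows that $8\Delta$ is crowded, so $\bar\Delta\ge8\Delta$. The pair is then $2\bar\Delta$-stable, and $2\bar\Delta$ is not crowded. Hence $|V|\le2D\bar\Delta$.

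The total number of operations is thus at most a constant times

$$
J(1+\log_2N)\,K\,\big(2^{32c_0\kappa L^5}+2^{2D\bar\Delta}\big).
$$

By Lemma 2,

$$
\mathbb E\,2^{2D\bar\Delta}\le1+2K\sum_{\Delta\in\mathcal D}2^{-D\Delta/2}\le1+2K,
$$

because $D\Delta_*/2\ge1$ and $\sum_{i\ge0}2^{-2^i}<1$. Finally, $K=(2J)^{t_0}N^{t\log_2t}$, with $t_0=O(\kappa^2L^{14})$ and $t=O(\kappa^2L^6)$. This gives the stated bound. By (a), the same bound applies to the number of locally optimal sets. ∎

### A.5 Proof of Theorem 2

Computing the maximum cut of a graph of maximum degree three is NP-hard (Yannakakis, 1978). Take such a graph with edge set $E$ and $d$ vertices. By adding isolated vertices, assume that $d$ is even and sufficiently large. Let $\xi_i\in\mathbb R^E$ be the indicator of the edges at vertex $i$, divided by $\sqrt3$. Then $\|\xi_i\|\le1$, and every $\sigma\in\{-1,+1\}^d$ satisfies

$$
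\frac34\Big\|\sum_i\sigma_i\xi_i\Big\|^2=|E|-\operatorname{cut}(\sigma). \tag{A.4}
$$

**The pipeline.** All reference records have $x=0$ and $y=0$, and half are treated. All candidates are treated. At the reference state, $\theta=0$, $v=0$, $\widehat\psi=0$, and every implied weight equals 2. Put $\varepsilon=k/N$. Below, $\varepsilon\le d^{-3}$, so the implied-weight condition holds with $\alpha=1$ by Proposition 1(b), whose proof does not use nesting.

For a selected set $I$, define

$$
\bar y=\frac1N\sum_{j\in I}y_j,\qquad \bar x=\frac1N\sum_{j\in I}x_j,\qquad \bar c=\frac1N\sum_{j\in I}y_jx_j .
$$

All implied constants below are absolute, and vector remainders are measured in Euclidean norm.

After refitting, $\gamma_0=0$. The objective is 1-strongly convex and its gradient at zero is $O(\varepsilon)$, so $\beta$ and $\gamma_1$ are $O(\varepsilon)$. Split them into intercept and slope, as $\beta=(\beta',\beta'')$ and $\gamma_1=(\gamma',\gamma'')$. Up to $O(\varepsilon^2)$, the estimating equations are

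$$
\beta'=\frac\varepsilon2-\frac{\beta'}4,\qquad \beta''=\frac{\bar x}2,\qquad \gamma'=\bar y-\frac{\gamma'}2,\qquad \gamma''=\bar c .
$$

A control record has score $\gamma'$. A treated record has score $y+\exp(-\beta^\top b)(y-\gamma_1^\top b)$. Therefore

$$
\begin{aligned}
\widehat\psi^{\,I}&=\tfrac12\beta'\gamma'+2\bar y-\beta'\bar y-\langle\beta'',\bar c\rangle-\gamma'\varepsilon-\langle\gamma'',\bar x\rangle+O(\varepsilon^3)\\
&=2\bar y-\tfrac{14}{15}\varepsilon\bar y-\tfrac32\langle\bar x,\bar c\rangle+O(\varepsilon^3).
\end{aligned}
$$

Let $\eta_I=N^{-1}\sum_{j\in I}(y_j-\tfrac12)\,b(x_j)$, so that $(\bar y,\bar c)=\tfrac12(\varepsilon,\bar x)+\eta_I$. Then

$$
\widehat\psi^{\,I}=\varepsilon-\tfrac7{15}\varepsilon^2-\tfrac34\|\bar x\|^2+O(\varepsilon^3+\|\eta_I\|). \tag{A.5}
$$

**Part (a).** Choose an integer $p\ge3$ with $(2p+9)/(3p+9)\le2/3+\nu$. Set

$$
r=d^{2p+8},\qquad k=dr,\qquad N=d^{3p+9}.
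$$

Then $\varepsilon=d^{-p}$, and $n=N-k$ is even.

For each vertex $i$, form a separate cycle of $r$ contributors alternating with $r$ time windows. Its $2r$ edges are candidates, with covariates alternately $\xi_i$ and $-\xi_i$. Thus $J=2k\le n$.

A feasible $k$-set must take a perfect matching from every cycle. The feasible sets therefore correspond to sign vectors $\sigma$, with $\bar x=(r/N)\sum_i\sigma_i\xi_i$.

There are $2d$ matchings, each consisting of $r$ records with a common feature vector of norm at most $\sqrt2$. Each outcome has variance $1/12$, so

$$
\mathbb E\max_I\|\eta_I\|\le\frac{\sqrt2}{N}\cdot2d\sqrt{r/12}\le d^{-2p-4}.
$$

By Markov's inequality, $\max_I\|\eta_I\|\le d^{-2p-3}$ with probability at least $1-1/d$. Also $\varepsilon^3\le d^{-2p-3}$ and $(r/N)^2=d^{-2p-2}$. On this event, (A.4) and (A.5) give

$$
B_{+1}^{\rm refit}(k)=\varepsilon-\tfrac7{15}\varepsilon^2-d^{-2p-2}\Big\{|E|-\max_\sigma\operatorname{cut}(\sigma)+O(1/d)\Big\}.
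$$

Since $N^{-2/3}=d^{-2p-6}$, an estimate of the stated accuracy determines the maximum cut by rounding. The instance has size polynomial in $d$, and the binary digits of the outcomes can be generated as the algorithm reads them. The reduction succeeds with probability at least $3/4-1/d\ge2/3$, which would imply NP ⊆ BPP.

**Part (b).** For each vertex $i$, form one group of capacity one containing two candidates, with covariates $\pm\xi_i$. Take $k=d$ and $N=d^4$. If every outcome is within $d^{-6}/2$ of $1/2$, then $\varepsilon^3$ and $\max_I\|\eta_I\|$ are at most $d^{-9}$. Consequently,

$$
B_{+1}^{\rm refit}(k)=\varepsilon-\tfrac7{15}\varepsilon^2-N^{-2}\Big\{|E|-\max_\sigma\operatorname{cut}(\sigma)+O(1/d)\Big\}.
$$

Accuracy $N^{-2}/4$ again determines the maximum cut. Taking all outcomes equal to $1/2$ proves NP-hardness. Taking them independent and uniform on the stated interval gives $\rho=d^6$ and $\kappa\le4d^3$, which proves the second claim. ∎

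## B Additional Technical Details

### B.1 Proof of Proposition 1

**Smooth refitting.** Under any $P$ on $\mathcal Z$, the penalized objective is $\lambda$-strongly convex, and its gradient at zero has norm at most $2R$. Thus $\theta_P$ lies in $\Theta=\{\theta:\|\theta\|\le2R/\lambda\}$.

The score and the unpenalized loss are smooth functions of $y$ and three linear predictors. On $\Theta$, these predictors are bounded by $2R^2/\lambda$, and the linear map from $\theta$ to them has norm at most $R$. All $\theta$-derivatives of order at most three therefore have operator norm bounded by a constant $C_1(R,\lambda)$. Since $H_P\succeq\lambda\,\mathrm{Id}$, we also have $\|v_P\|\le C_1/\lambda$.

Take $\Omega=\Theta\times\{v:\|v\|\le C_1/\lambda\}$. On this set,

$$
T=\big(s\nabla_\theta\varphi_\theta+(\partial_\theta U)^\top v,\ U\big)
$$

is bounded and Lipschitz, with a common constant $C_2(R,\lambda)$. This gives (2).

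For (3), fix $\omega=(\theta,v)\in\Omega$ and write $\zeta=\|PT(\omega)\|$. Strong convexity gives $\|\theta-\theta_P\|\le\zeta/\lambda$. The first block of $PT(\theta_P,v)$ equals $H_P(v_P-v)$, so

$$
\lambda\|v-v_P\|\le\|PT(\theta_P,v)\|\le\zeta+C_2\zeta/\lambda .
$$

Assumption 1 therefore holds with $L=\max\{1,\ C_2,\ 2/\lambda+C_2/\lambda^2\}$.

**Case (a).** The matrix $H_P$ is block diagonal. Solving for the outcome blocks of $v_P$ gives

$$
\partial_yG(x,a,y;\omega_P)=s(2a-1)\Big\{\frac1{e_a(x)}+b(x)^\top\Sigma_a^{-1}\delta_a\Big\},
$$

where

$$
\Sigma_a=P\{\mathbf 1(A=a)\,bb^\top\}+\lambda\,\mathrm{Id},\qquad
\delta_a=P\Big[\Big\{1-\frac{\mathbf 1(A=a)}{e_a(X)}\Big\}b(X)\Big].
$$

For stratum indicators, let $p_x$ be the mass of the stratum containing $x$, and let $p_{xa}\le p_x$ be its mass in arm $a$. The absolute implied weight is then

$$
\frac1{e_a(x)}+\frac{p_x-p_{xa}/e_a(x)}{p_{xa}+\lambda}=\frac{p_x+\lambda/e_a(x)}{p_{xa}+\lambda}\ge1 .
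$$

**Case (b).** The implied weight equals $\{G(z_j^+;\omega)-G(z_j^-;\omega)\}/2$, which is $L$-Lipschitz in $\omega$. By (1)–(3), every pair satisfies

$$
\|\omega(w,y)-\omega_{\mathbb P_n}\|\le L\|P_{w,y}T(\omega_{\mathbb P_n})\|\le L^2k/N .
$$

Each implied weight thus differs from its reference value by at most $L^3k/N\le\alpha$. ∎
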